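\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sK}{\mathbb{K}}
\newcommand{\sV}{\mathbb{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}

\title{Width-One Universal Approximation Theorems for Operator Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Operator neural networks (NNs) with truncated inputs and arbitrary depth are known to approximate every continuous nonlinear operator at width five. Results on narrow NNs lower this to two for the common activation functions. We prove that a single neuron per layer is enough whenever the activation function is continuous and fails to be monotone on some interval where it is nowhere locally constant. No differentiability is needed, and the result covers GELU, SiLU, Mish, the absolute value, and all non-monotone polynomials. Among continuous activation functions with finitely many intervals of constancy, we determine exactly those for which width one is universal. If each neuron has a skip connection, then width one is universal for every continuous non-affine activation function.
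\end{abstract}

\section{Introduction}

An operator neural network (NN) approximates a nonlinear operator $G$ by mapping samples $u(x_1),\ldots,u(x_m)$ of a function $u$, together with a point $\mathbf y\in\R^n$, to an estimate of $G(u)(\mathbf y)$. The universal approximation theorem (UAT) of Chen and Chen~\cite{chen}, on which DeepONets are based~\cite{lu}, reaches any accuracy by letting the width grow. If the depth grows instead, one wants to know how few neurons a layer can have. For ordinary NNs, the answer is at least the number of inputs~\cite{cai} and is often larger~\cite{chu,hanin}. This is a serious restriction for operators, because the number $m$ of sensors increases with the accuracy.

Yu, Becquey, Halikias, Mallory, and Townsend~\cite{yu} avoid this restriction by truncating each input to finitely many digits. Their main theorem concerns continuous activation functions that are continuously differentiable, with nonzero derivative, at some point. It states that NNs with truncated inputs approximate every continuous operator at width five if the activation function is not a polynomial, and at width six if it is a non-affine polynomial.

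Better bounds can be read off from other work. Truncated inputs take finitely many values, and a linear functional maps these injectively into $\R$. It therefore suffices to fit data on a finite subset of the line, as in the encoding and memorization schemes of~\cite{parkmem,park}. Width two suffices for this task with ReLU~\cite{hanin,hernandez}. It also suffices with the \emph{squashable} activation functions of~\cite{shin}, which include all non-affine analytic functions; see also~\cite{kim} for variants of ReLU. The width-one results that we know of use special activation functions. Cai~\cite{cai} uses either a function whose infinitely many extreme values realize every finite ordering or, for $L^p$ approximation, two different activation functions in the same NN. For the sine, one can use periodicity and Kronecker's theorem~\cite{yarotsky}. These results do not give width one for GELU, SiLU, or $t\mapsto t^2$.

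We show that one change of direction in the activation function is enough. In Section~\ref{sec.construct}, we first build a width-one NN that sends all the data points to the same value, merging one point at a time. We then perturb its weights and biases so that the merged points come apart in any prescribed pattern, and the output layer magnifies this pattern. The perturbation comes from the Poincar\'e--Miranda theorem, so it uses no derivatives. Unlike the constructions in~\cite{kidger,yu}, ours reserves no neuron for storing the input.

Throughout, $\sigma:\R\to\R$ is continuous and acts on vectors entry by entry. A $\sigma$-activated NN of depth $L\geq1$ is a map
\[
A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1,
\]
where the $A_k$ are affine. Its width is the size of its largest hidden layer. In a NN \emph{with truncated inputs}, each input $\xi$ is first replaced by $\floor{10^\kappa\xi}$ for an integer $\kappa$. As in~\cite{yu}, this step is not counted in the width.

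A \emph{plateau} of $\sigma$ is a maximal interval of positive length on which $\sigma$ is constant. An open interval is \emph{plateau-free} if it meets no plateau, and $\Omega$ denotes the union of the plateau-free intervals. We call $\sigma$ \emph{terraced} if it has finitely many plateaus, $\Omega$ is bounded, and $\sigma$ is affine on each component of $\Omega$. A trapezoidal bump is terraced, while a triangular bump is not.

\paragraph{Main Contributions.}
We prove that operator NNs with truncated inputs are universal at width one if $\sigma$ is non-monotone on some plateau-free interval. If $\sigma$ has finitely many plateaus, then width one is universal exactly when $\sigma$ is neither monotone nor terraced (see Theorem~\ref{thm.main}). The positive statements follow from an exact interpolation theorem (see Theorem~\ref{thm.interp}). For the usual non-monotone activation functions, $N$ data points are interpolated at depth $N$, which is optimal up to a factor of two (see Theorem~\ref{thm.turn}). With skip connections, width one is universal if and only if $\sigma$ is not affine (see Corollary~\ref{cor.res}).

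\section{Obstructions to Width One}\label{sec.obstruct}

A composition of monotone functions is monotone, which is a familiar obstruction to width one~\cite{cai,kim}. Terraced functions give a second obstruction. In both cases, there is an operator for which no NN of width one does better than the zero function.

\begin{theorem}\label{thm.lower}
Let $\sigma$ be monotone or terraced, let $\sK_1$ be compact, and let $\sV\subset\cC(\sK_1)$ be nonempty. There is an integer $k\geq1$ such that the operator $G:\sV\to\cC([0,1])$ given by $G(u)(y)=\cos(10^k\pi y)$ satisfies
\[
\sup_{y\in[0,1]}\abs{G(u)(y)-F(u(x_1),\ldots,u(x_m),y)}\geq1
\]
for all $u\in\sV$, all $x_1,\ldots,x_m\in\sK_1$, and every $\sigma$-activated NN $F$ with truncated inputs of width one.
\end{theorem}

\begin{proof}
Suppose that the error is less than $1$ for some $u$. As a function of $y$, the output is $f(10^{-\kappa}\floor{10^\kappa y})$, where $f:\R\to\R$ is a NN of width one. Its sign alternates along the points $j10^{-k}$, $0\leq j\leq10^k$. We have $\kappa\geq k$, since otherwise $0$ and $10^{-k}$ have the same truncation. Thus $f$ itself alternates in sign along these points. In particular, $f$ is not monotone on $[0,1]$, and it is not constant on any subinterval of length $2\cdot10^{-k}$. This is impossible if $\sigma$ is monotone.

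Let $\sigma$ be terraced. Call a continuous function on a compact interval a \emph{ramp} if the interval splits into three consecutive, possibly degenerate, pieces on which the function is constant, affine, and constant, respectively. Ramps are monotone, and compositions of ramps are ramps. Choose $R>0$ with $\Omega\subset[-R,R]$, let $\mu\in(0,R]$ be a lower bound for the lengths of the plateaus, and put $\delta=\mu/(4R)$.

If $\sigma$ is not a ramp on a compact interval $J$, then it is constant on a subinterval of length $\delta|J|$. Indeed, $J$ meets two components of $\Omega$, so it contains a plateau, which is long enough if $|J|\leq4R$. If $|J|>4R$, then some component of $J\setminus[-R,R]$ has length at least $|J|/4$.

Since $f$ is not a ramp on $[0,1]$, there is a first neuron whose output is not a ramp. Its input $h$ is a ramp, and $\sigma$ is not a ramp on $J=h([0,1])$. One of the three pieces of $h$ has length at least $1/3$. If it is a constant piece, then $f$ is constant on it. If it is the affine piece, then $h$ maps it onto $J$, so $f$ is constant on a subinterval of length $\delta/3$. Both cases are impossible once $2\cdot10^{-k}\leq\delta/3$.
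\end{proof}

We will see that there is no further obstruction when $\sigma$ has finitely many plateaus.

\section{Construction of the Width-One Operator Neural Network}\label{sec.construct}

Let $\cN$ be the set of functions $\R\to\R$ given by $\sigma$-activated NNs of width one, including the affine functions. It is closed under composition. We first reduce interpolation by $\cN$ to the problem of merging two points. We solve that problem explicitly when $\sigma$ has a turning point, then abstractly for general $\sigma$, and finally return to operators.

\subsection{Merging Neural Networks}

We say that a continuous function $g$ is \emph{open at $p$} if it takes values both above and below $g(p)$ in every neighborhood of $p$. Equivalently, $g$ maps neighborhoods of $p$ to neighborhoods of $g(p)$. Hence, if $f$ is open at $p$ and $g$ is open at $f(p)$, then $g\circ f$ is open at $p$.

\begin{definition}
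Let $P\subset\R$ be finite with $|P|\geq2$, and let $p\in P$. A \emph{merger} for $(P,p)$ is a function $g\in\cN$ that is open at $p$, is injective on $P\setminus\{p\}$, and satisfies $g(p)=g(q)$ for some $q\in P\setminus\{p\}$. If $|P|=N$, a \emph{merging sequence} for $(P,p)$ is a sequence $g_1,\ldots,g_{N-1}$ in which $g_k$ is a merger for $(F_{k-1}(P),F_{k-1}(p))$, where $F_0$ is the identity and $F_k=g_k\circ F_{k-1}$.
\end{definition}

We use the Poincar\'e--Miranda theorem~\cite{kulpa}: a continuous map $\Phi$ from a product of $D$ compact intervals to $\R^D$ has a zero if, for each $j$, the component $\Phi_j$ is negative on one of the two faces normal to the $j$th axis and positive on the other.

\begin{theorem}\label{thm.merge}
Let $g_1,\ldots,g_{N-1}$ be a merging sequence for $(P,p)$. For every $v:P\to\R$, there are affine functions $A_1,\ldots,A_N$ such that
\[
A_N\circ g_{N-1}\circ A_{N-1}\circ\cdots\circ g_1\circ A_1=v\quad\text{on }P.
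\]
\end{theorem}

\begin{proof}
Number the points of $P$ so that $t_1=p$ and $t_{k+1}$ is the point that joins $p$ at step $k$. Write $v_i=v(t_i)$. After an invertible affine change of coordinates before and after each step, we may assume that $F_k(t_1)=0$ for $0\leq k\leq N-1$ and $F_{k-1}(t_{k+1})=1$ for $1\leq k\leq N-1$. Then $g_k(0)=g_k(1)=0$, and $g_k$ takes both signs in every neighborhood of $0$.

For $\mathbf b=(b_1,\ldots,b_{N-1})$, let $f_0$ be the identity and define recursively
\[
a_k=\frac{1-b_k}{f_{k-1}(t_{k+1})},\qquad A_k(t)=a_kt+b_k,\qquad f_k=g_k\circ A_k\circ f_{k-1}.
\]
At $\mathbf b=0$, we have $a_k=1$ and $f_k=F_k$. Hence there is a $\delta>0$ such that, on $[-\delta,\delta]^{N-1}$, each $a_k$ is a well-defined continuous function of $\mathbf b$ with $a_k\geq1/2$. Since $t_1=0$ and $A_k(f_{k-1}(t_{k+1}))=1$, we have
\begin{equation}\label{eq.pin}
f_k(t_{k+1})=0,\qquad 0\leq k\leq N-1.
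\end{equation}

Set $\delta_1=\delta$. For $k=1,\ldots,N-1$ in turn, choose $\alpha_k,\beta_k\in[-\delta_k,\delta_k]$ with $g_k(\alpha_k)<0<g_k(\beta_k)$. Put $\mu_k=\min\{-g_k(\alpha_k),g_k(\beta_k)\}$, and choose $0<\delta_{k+1}<\min\{\delta,\mu_k/4\}$. Finally, choose $\eta>0$ with $\eta\abs{v_i-v_N}<\mu_{N-1}$ for all $i$.

For $1\leq i\leq k\leq N-1$, let the unknown $z_{k,i}$ range over the closed interval with endpoints $\alpha_k$ and $\beta_k$. Put $b_k=z_{k,k}$, and consider the system
\begin{equation}\label{eq.system}
g_k(z_{k,i})=
\begin{cases}
(z_{k+1,i}-b_{k+1})/a_{k+1}, & k<N-1,\\
\eta(v_i-v_N), & k=N-1.
\end{cases}
\end{equation}
The right-hand side is continuous in the unknowns. Its absolute value is less than $\mu_k$, since for $k<N-1$ it is at most $4\delta_{k+1}$. The left-hand side minus the right-hand side is therefore negative when $z_{k,i}=\alpha_k$ and positive when $z_{k,i}=\beta_k$. By the Poincar\'e--Miranda theorem, the system has a solution.

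For this solution, we claim that $A_k(f_{k-1}(t_i))=z_{k,i}$ whenever $i\leq k$. For $i=k$, this follows from~\eqref{eq.pin}. For $i<k$, induction on $k$ and~\eqref{eq.system} give
\[
f_{k-1}(t_i)=g_{k-1}(z_{k-1,i})=(z_{k,i}-b_k)/a_k,
\]
which proves the claim. Thus $f_{N-1}(t_i)=\eta(v_i-v_N)$ for $i<N$, and the same holds for $i=N$ by~\eqref{eq.pin}. We take $A_N(t)=v_N+t/\eta$.
\end{proof}

The depth of the interpolant depends on the merging sequence but not on $v$. Also, if every pair $(P,p)$ has a merger, then every pair has a merging sequence.

\subsection{Constructing Mergers: Folding at a Turning Point}

We call $e$ a \emph{turning point} of $\sigma$ if, for some $\delta>0$, the function $\sigma$ is strictly monotone on $[e-\delta,e]$ and on $[e,e+\delta]$, in opposite directions. GELU, SiLU, Mish, hard swish, the Gaussian, the absolute value, and every non-monotone analytic function have a turning point. For such functions, a single neuron is a merger.

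\begin{theorem}\label{thm.turn}
If $\sigma$ has a turning point, then every real function on a set of $N$ real numbers is the restriction of a $\sigma$-activated NN of width one and depth $N$.
\end{theorem}

\begin{proof}
The case $N=1$ is trivial. Replacing $\sigma$ by $-\sigma$ if necessary, we assume that $e$ is a local minimum. Let $p<q$ be the two smallest points of the set $P$. There are $s<e<t$ arbitrarily close to $e$ with $\sigma(s)=\sigma(t)$. Let $A$ be affine with $A(p)=s$ and $A(q)=t$. If $s$ and $t$ are close enough to $e$, then $s>e-\delta$ and $A(P\setminus\{p\})\subset[t,e+\delta)$. Hence $g=\sigma\circ A$ is a merger for $(P,p)$, and $g(p)$ is the smallest point of $g(P)$. Repeating this step gives a merging sequence with $N-1$ neurons in total, and Theorem~\ref{thm.merge} applies.
\end{proof}

A width-one NN of depth $L$ on $\R$ has $2L$ parameters. If $\sigma$ is locally Lipschitz, then the data that these NNs fit on $N>2L$ given points form a null set in $\R^N$. So depth $N/2$ is necessary. For $\sigma(t)=|t|$ and $\sigma(t)=t^2$, homogeneity leaves only $L+1$ parameters, and Theorem~\ref{thm.turn} is optimal to within one layer.

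\subsection{Constructing Mergers: General Activation Functions}

A non-monotone continuous function need not have a turning point. It is still easy to give two points the same value, but we must avoid identifying other points at the same time.

Let $E$ be the set of values that $\sigma$ takes at its local extrema, strict or not. Each such value is the maximum or minimum of $\sigma$ on a compact interval with rational endpoints, so $E$ is countable. If $\sigma(s)\notin E$, then $\sigma$ is open at $s$.

Fix a finite set $P\subset\R$ with $|P|\geq2$, and fix $p\in P$. A \emph{tie} of a vector $z\in\R^P$ is a pair $\{i,j\}$ of distinct points of $P$ with $z_i=z_j$. Let
\[
\cZ=\{f|_P : f\in\cN\text{ is injective on $P$ and open at every point of $P$}\}\subset\R^P.
\]
This set contains the restriction of the identity and is invariant under $z\mapsto az+b$ for $a\neq0$. The function $\sigma\circ f$ is a merger for $(P,p)$ if $z=f|_P\in\cZ$ satisfies the following condition:
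\begin{equation}\label{eq.goal}
\sigma(z)\text{ has exactly one tie, this tie contains $p$, and }\sigma(z_p)\notin E.
\end{equation}

\begin{lemma}\label{lem.generic}
Let $z$ be a vector without ties, and let $U_z$ be the open set of pairs $(a,b)$ with $a\neq0$ for which all entries of $az+b$ lie in $\Omega$. For a dense set of $(a,b)\in U_z$, the vector $\sigma(az+b)$ has no ties and no entries in $E$; it then lies in $\cZ$ if $z$ does. Consequently, $\sigma$ maps $\overline{\cZ}\cap\Omega^P$ into $\overline{\cZ}$.
\end{lemma}

\begin{proof}
No level set of $\sigma$ contains a subinterval of $\Omega$. For $i\neq j$, the linear map $(a,b)\mapsto(az_i+b,az_j+b)$ is invertible. Hence each of the countably many conditions $\sigma(az_i+b)=\sigma(az_j+b)$ and $\sigma(az_i+b)=c$, with $c\in E$, defines a relatively closed, nowhere dense subset of $U_z$. Baire's theorem gives the first statement. Letting $(a,b)\to(1,0)$ shows that $\sigma(\cZ\cap\Omega^P)\subset\overline{\cZ}$. The last statement follows because $\Omega$ is open and $\sigma$ is continuous.
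\end{proof}

We first treat activation functions that oscillate at every scale, such as nowhere differentiable functions.

\begin{lemma}\label{lem.wild}
Suppose that $\sigma$ is monotone on no subinterval of an open interval $I$. Then $(P,p)$ has a merger.
\end{lemma}

\begin{proof}
Note that $I\subset\Omega$. Fix $q\in P\setminus\{p\}$, and call $z\in\cZ\cap I^P$ a \emph{candidate} if $\sigma(z_p)=\sigma(z_q)$. Since $\sigma$ is injective on no subinterval of $I$, some small affine copy of $P$ is a candidate. Choose a candidate $z^*$ for which $\zeta=\sigma(z^*)$ has the fewest ties.

Apply Lemma~\ref{lem.generic} to the list of distinct entries of $\zeta$. This gives $a_0>0$ and $b_0$ such that $a_0\zeta+b_0\in I^P$ and $\sigma(a_0\zeta+b_0)$ has the same ties as $\zeta$. By continuity, there are an open disc $U\subset\{a>0\}$ centered at $(a_0,b_0)$ and an open neighborhood $O$ of $\zeta$ with the following property. For $z\in O$ and $(a,b)\in U$, we have $az+b\in I^P$, and every tie of $\sigma(az+b)$ is a tie of $\zeta$. The choice of $z^*$ then gives, for $z\in\cZ\cap O$ and $(a,b)\in U$,
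\begin{equation}\label{eq.minimal}
\sigma(az_p+b)=\sigma(az_q+b)\ \Longrightarrow\ \sigma(az+b)\text{ has exactly the ties of }\zeta.
\end{equation}

By Lemma~\ref{lem.generic}, there are pairs $(\alpha_\nu,\beta_\nu)\to(1,0)$ with $\alpha_\nu>0$, $\alpha_\nu z^*+\beta_\nu\in I^P$, and $z^\nu:=\sigma(\alpha_\nu z^*+\beta_\nu)\in\cZ\cap O$. Then $z^\nu\to\zeta$. After passing to a subsequence, the order of the entries of $z^\nu$ does not depend on $\nu$. Put
\[
D^\nu_{ij}(a,b)=\sigma(az^\nu_j+b)-\sigma(az^\nu_i+b).
\]

Every subinterval of $I$ contains a point $s$ with $\sigma(s+h)>\sigma(s)$ for all small $h>0$. To find one, take $s_1<s_2$ in the subinterval with $\sigma(s_1)<\sigma(s_2)$, and let $s$ be the last point of $[s_1,s_2]$ with $\sigma(s)=\sigma(s_1)$. By symmetry, the same is true with the inequality reversed, with $h<0$, or with both changes. If $\{i,j\}$ is a tie of $\zeta$, then $a(z_j^\nu-z_i^\nu)$ has a fixed sign and tends to zero uniformly on $U$. Hence there are dense sets $S^+_{ij},S^-_{ij}\subset I$ such that, for each $s\in S^\pm_{ij}$ and all sufficiently large $\nu$,
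\begin{equation}\label{eq.sign}
\pm D^\nu_{ij}(a,b)>0\quad\text{whenever }(a,b)\in U\text{ and }az_i^\nu+b=s.
\end{equation}

\emph{Step 1: $\zeta$ has no tie $\{i,j\}$ with $\zeta_i\neq\zeta_p$.}
Suppose that it has one. The map $(a,b)\mapsto(a\zeta_p+b,a\zeta_i+b)$ is invertible, so the image of $U$ contains a nondegenerate compact rectangle $J_1\times J_2$. For large $\nu$, this rectangle also lies in the image of $U$ under $(a,b)\mapsto(az^\nu_p+b,az^\nu_i+b)$. Choose $s^\pm\in J_1\cap S^\pm_{pq}$ and $s^0\in J_2\cap S^+_{ij}$, and then take $\nu$ large. By~\eqref{eq.sign}, on the segment of $U$ that is mapped onto $J_1\times\{s^0\}$, the function $D^\nu_{ij}$ is positive and $D^\nu_{pq}$ takes both signs. A zero of $D^\nu_{pq}$ on this segment contradicts~\eqref{eq.minimal}.

\emph{Step 2: $p$ and $q$ can be tied at a value outside $E$.}
Choose $s^\pm\in S^\pm_{pq}$ close to $a_0\zeta_p+b_0$. For large $\nu$, the points $(a_0,s^\pm-a_0z_p^\nu)$ lie in $U$, and $D^\nu_{pq}$ has opposite signs at them. Fix such a $\nu$. In the coordinates $(s,t)=(az^\nu_p+b,az^\nu_q+b)$, the disc $U$ is an open convex subset of $I^2$ on which $\sigma(t)-\sigma(s)$ takes both signs. The set $I_0=I\setminus\sigma^{-1}(E)$ is dense in $I$ by Baire's theorem. We can therefore join two points of opposite sign, within this convex set, by horizontal and vertical segments with endpoints in $I_0^2$. Every point of this path has a coordinate in $I_0$. At a zero along the path, we obtain $(a_1,b_1)\in U$ such that
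\[
s:=a_1z^\nu_p+b_1\quad\text{and}\quad t:=a_1z^\nu_q+b_1\quad\text{satisfy}\quad\sigma(s)=\sigma(t)\notin E.
\]

\emph{Step 3: there is no $j\notin\{p,q\}$ with $\zeta_j=\zeta_p$.}
Suppose that there is one, and keep $\nu$, $s$, and $t$ from Step 2. Let $(\alpha,\beta)$ range over a small disc about $(\alpha_\nu,\beta_\nu)$, and put $z=\sigma(\alpha z^*+\beta)$. If the disc is small enough, then $\alpha>0$, $\alpha z^*+\beta\in I^P$, $z\in O$, and the equations $az_p+b=s$, $az_q+b=t$ have a unique solution $(a,b)$, which lies in $U$. By Lemma~\ref{lem.generic} and~\eqref{eq.minimal}, we have $\sigma(az_j+b)=\sigma(s)$ for a dense set of $(\alpha,\beta)$, and hence on the whole disc. Since $\sigma$ is constant on no subinterval of $I$, the continuous function $az_j+b$ is constant on the disc. Thus $z_j=(1-r)z_p+rz_q$ for a constant $r$.

Write $z_j^*=(1-\theta)z_p^*+\theta z_q^*$, where $\theta\notin\{0,1\}$ because $z^*$ has no ties. We have shown that
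\[
\sigma((1-\theta)s'+\theta t')=(1-r)\sigma(s')+r\sigma(t')
\]
for $(s',t')=(\alpha z_p^*+\beta,\alpha z_q^*+\beta)$ in a nonempty open set. Take the mixed difference with increments $h/(1-\theta)$ in $s'$ and $h/\theta$ in $t'$. The right-hand side cancels, so $\sigma(x+2h)-2\sigma(x+h)+\sigma(x)=0$ for all $x$ in a subinterval of $I$ and all small $h$. Being continuous, $\sigma$ is then affine on a subinterval of $I$, which is a contradiction.

By Steps 1 and 3, the only tie of $\zeta$ is $\{p,q\}$. By Step 2 and~\eqref{eq.minimal}, the vector $a_1z^\nu+b_1\in\cZ$ satisfies~\eqref{eq.goal}.
\end{proof}

When $\sigma$ has an interval of monotonicity, we proceed differently. We first move one point far away from the others, so that all the others fit inside such an interval.

\begin{lemma}\label{lem.outlier}
Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\sigma$ is non-affine on a plateau-free interval $I$ and is monotone on a subinterval of $I$;
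\item[(ii)] $\sigma$ agrees with a nonconstant affine function on a half-line, but not on all of $\Omega$.
\end{enumerate}
Let $q=\min P$. Then $\overline{\cZ}$ contains the vector that equals $0$ at $q$ and $1$ elsewhere.
\end{lemma}

\begin{proof}
Choose $z$ to maximize $\rho=\min_{j\neq q}z_j$ on the compact set $\{z\in\overline{\cZ}\cap[0,1]^P:z_q=0\}$. This set contains an increasing affine copy of $P$, so $\rho>0$. By affine invariance, the largest entry of $z$ is $1$, and
\begin{equation}\label{eq.ratio}
\frac{\min_{j\neq q}(z'_j-z'_q)}{\max_{j\neq q}(z'_j-z'_q)}\leq\rho
\end{equation}
for every $z'\in\overline{\cZ}$ whose unique smallest entry is $z'_q$. We suppose that $\rho<1$ and derive a contradiction.

First assume that $\sigma$ is strictly monotone, say increasing, and non-affine on some open interval $J$. For distinct $s,t\in J$, Lemma~\ref{lem.generic} gives $\pm\sigma(s+(t-s)z)\in\overline{\cZ}$. By~\eqref{eq.ratio},
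\[
\frac{\sigma(s+\rho(t-s))-\sigma(s)}{\sigma(t)-\sigma(s)}\leq\rho.
\]
So at $s+\rho(t-s)$, the graph of $\sigma$ is on or below its chord if $s<t$, and on or above it if $s>t$. Hence every chord over a subinterval of $J$ meets the graph at an interior point. However, $\sigma$ differs from one of its chords, and this property fails on a maximal subinterval where they differ.

Now assume that there is no such interval. In case (ii), let $J$ be the open half-line. In case (i), $\sigma$ is affine and nonconstant on a subinterval of $I$, and we let $J$ be a maximal open subinterval of $I$ with this property. Then $J$ has an endpoint in $I$. Composing $\sigma$ with invertible affine maps does not change $\cN$. We may thus assume that $J=(-c,0)$ with $0<c\leq\infty$, that $\sigma(t)=t$ on $J$, and that $0\in I$ in case (i).

Let $\gamma$ be the smallest gap between distinct entries of $z$. There are $\lambda\in(0,c)$ and $h\in\Omega$ such that
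\[
0<h<\gamma\lambda,\qquad 0<\abs{\sigma(h)-h}<\gamma\lambda.
\]
In case (i), we fix $\lambda$ and use the maximality of $J$ to find a small $h>0$ with $\sigma(h)\neq h$. In case (ii), we fix $h\in\Omega$ with $\sigma(h)\neq h$ and take $\lambda$ large. The function
\[
\phi(x)=1+\frac{\sigma(h+\lambda(x-1))-h}{\lambda}
\]
fixes each point of $[0,1-\gamma]$, and $\phi(1)=1+\theta$ with $0<|\theta|<\gamma$. The entries of $z$ and $1-z$ lie in $[0,1-\gamma]\cup\{1\}$, where $\phi$ evaluates $\sigma$ only at points of $\Omega$. By Lemma~\ref{lem.generic}, both $\phi(z)$ and $1-\phi(1-z)$ lie in $\overline{\cZ}$. If $\theta<0$, then the ratio in~\eqref{eq.ratio} for $\phi(z)$ is $\rho/(1+\theta)$. If $\theta>0$, then the ratio for $1-\phi(1-z)$ is $(\rho+\theta)/(1+\theta)$. In either case the ratio exceeds $\rho$, which is a contradiction.
\end{proof}

Together, the two lemmas give the interpolation theorem.

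\begin{theorem}\label{thm.interp}
Suppose that $\sigma$ satisfies one of the following:
\begin{enumerate}
\item[(A)] $\sigma$ is non-monotone on some plateau-free interval;
\item[(B)] $\sigma$ has finitely many plateaus and is neither monotone nor terraced.
\end{enumerate}
Then, for every finite $P\subset\R$, there is an $L$ such that every function $P\to\R$ is the restriction of a $\sigma$-activated NN of width one and depth $L$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm.merge}, it suffices to find a merger for each pair $(P,p)$ with $|P|\geq2$. By Lemma~\ref{lem.wild}, we may assume that every open interval has a subinterval on which $\sigma$ is monotone.

We check that Lemma~\ref{lem.outlier} applies. If $\sigma$ is non-affine on some plateau-free interval, as it is under (A), then (i) holds. Otherwise, (B) holds and $\sigma$ is affine on each of the finitely many components of $\Omega$. Since $\sigma$ is not monotone, slopes of both signs occur. Since it is not terraced, one component is a half-line. Thus (ii) holds.

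Let $I$ be the interval in (A), or let $I=\R$ under (B). There are $r_1<r_2<r_3$ in $I$ such that $\sigma(r_2)$ is strictly above or strictly below both $\sigma(r_1)$ and $\sigma(r_3)$. The images of $(r_1,r_2)$ and $(r_2,r_3)$ then contain a common open interval $Y$. Under (B), we shrink $Y$ so that it contains no value taken on a plateau. In both cases, $(r_1,r_2)\cap\sigma^{-1}(Y)$ is a nonempty open subset of $\Omega$. It therefore contains an open interval $J$ on which $\sigma$ is strictly monotone. Choose $s\in J$ with $\sigma(s)\notin E$, and choose $t\in(r_2,r_3)$ with $\sigma(t)=\sigma(s)$.

Let $q=\min P$, and choose $q'\in P\setminus\{q\}$ so that $p\in\{q,q'\}$. Take a vector of $\cZ$ close to the vector in Lemma~\ref{lem.outlier}, and let $z\in\cZ$ be its affine image with $z_q=t$ and $z_{q'}=s$. If the approximation is close enough, then $z_j\in J$ for all $j\neq q$. Hence $\{q,q'\}$ is the only tie of $\sigma(z)$, and~\eqref{eq.goal} holds.
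\end{proof}

\subsection{The Width-One Operator NN}

Our setting is that of~\cite{chen,yu}. The set $\sK_1$ is a compact subset of a Banach space, the sets $\sV\subset\cC(\sK_1)$ and $\sK_2\subset\R^n$ are compact, and $G:\sV\to\cC(\sK_2)$ is continuous for the uniform norms. Given sensors $x_1,\ldots,x_m\in\sK_1$ and an integer $\kappa$, the vector of truncated inputs is
\[
T(u,\mathbf y)=\bigl(\floor{10^\kappa u(x_1)},\ldots,\floor{10^\kappa u(x_m)},\floor{10^\kappa y_1},\ldots,\floor{10^\kappa y_n}\bigr).
\]
Since $\sV$ and $\sK_2$ are bounded, $T$ takes a finite number $N$ of values.

\begin{theorem}\label{thm.main}
Let $\sigma$ be continuous and satisfy (A) or (B). For every $\varepsilon>0$, there are sensors $x_1,\ldots,x_m\in\sK_1$ and a $\sigma$-activated NN $F$ with truncated inputs of width one such that
\begin{equation}\label{eq.uat}
\abs{G(u)(\mathbf y)-F(u(x_1),\ldots,u(x_m),\mathbf y)}<\varepsilon,\qquad u\in\sV,\quad\mathbf y\in\sK_2.
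\end{equation}
The sensors and $\kappa$ do not depend on $\sigma$, and no function of $T(u,\mathbf y)$ has a smaller uniform error than $F$. If $\sigma$ has a turning point, then $F$ can be taken of depth $N$.

If $\sigma$ is any continuous function with finitely many plateaus, then width one is universal if and only if $\sigma$ is neither monotone nor terraced.
\end{theorem}

\begin{proof}
The function $H(u,\mathbf y)=G(u)(\mathbf y)$ is uniformly continuous on the compact set $\sV\times\sK_2$. Choose $\delta>0$ such that $\abs{H(u,\mathbf y)-H(u',\mathbf y')}<\varepsilon$ whenever $\|u-u'\|_\infty<3\delta$ and $\|\mathbf y-\mathbf y'\|_\infty<\delta$. By the Arzel\`a--Ascoli theorem, $\sV$ is equicontinuous. Hence there are sensors such that each $x\in\sK_1$ has an $x_j$ with $\abs{u(x)-u(x_j)}<\delta$ for all $u\in\sV$. Choose $\kappa$ with $10^{-\kappa}<\delta$. If $T(u,\mathbf y)=T(u',\mathbf y')$, then $\|u-u'\|_\infty<3\delta$ and $\|\mathbf y-\mathbf y'\|_\infty<\delta$. So $H$ oscillates by at most $\varepsilon$ on each fiber of $T$.

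Choose a linear functional $\ell:\R^{m+n}\to\R$ that is injective on the $N$ values of $T$. For each value $\mathbf c$ of $T$, let $v(\mathbf c)$ be the mean of the infimum and the supremum of $H$ on $T^{-1}(\mathbf c)$. By Theorem~\ref{thm.interp}, there is an $f\in\cN$ with $f(\ell(\mathbf c))=v(\mathbf c)$ for all $\mathbf c$. By Theorem~\ref{thm.turn}, it can be taken of depth $N$ if $\sigma$ has a turning point. Absorbing $\ell$ into the first affine map of $f$ gives a NN $F$ with truncated inputs, of width one and of the same depth. Its uniform error is half the largest oscillation of $H$ on a fiber, so it is at most $\varepsilon/2$. No function that is constant on the fibers has a smaller error.

The last statement follows from case (B) and Theorem~\ref{thm.lower}.
\end{proof}

The second paragraph of the proof applies to any sensors and any $\kappa$. Thus, once the truncated inputs are fixed, additional width cannot improve the accuracy.

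For an operator with values in $\cC(\sK_2,\R^d)$, the NNs for the $d$ components can be given the same inputs and the same depth. Placing them side by side gives width $d$, which is again optimal. Indeed, as observed in~\cite{cai,park}, a last hidden layer with fewer than $d$ neurons confines the output to a hyperplane.

Monotone activation functions also reach width one if skip connections are allowed. A \emph{residual NN of width one} starts from a real affine function $h_0$ of its inputs, computes the real numbers
\begin{equation}\label{eq.res}
h_k=h_{k-1}+c_k\sigma(a_kh_{k-1}+b_k),\qquad 1\leq k\leq L,
\end{equation}
and outputs an affine function of $h_L$. Residual NNs with one neuron per block are studied in~\cite{lin,zhou} for ReLU and its relatives. Because Theorem~\ref{thm.main} assumes no smoothness, we can treat every continuous activation function.

\begin{corollary}\label{cor.res}
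Let $\sigma$ be continuous.
\begin{enumerate}
\item Residual NNs with truncated inputs of width one achieve~\eqref{eq.uat} for all $G$ and $\varepsilon$ if and only if $\sigma$ is not affine.
\item If $\sigma$ is not affine and has a nonzero derivative at some point, then ordinary NNs with truncated inputs of width two achieve~\eqref{eq.uat} for all $G$ and $\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\sigma$ is affine, then a residual NN is an affine function of its truncated inputs, and Theorem~\ref{thm.lower} applies. Otherwise, $\sigma$ has two chords with different slopes. For $\lambda$ strictly between these slopes, $\tau(t)=\sigma(t)-\lambda t$ is not monotone. On each interval with rational endpoints, $\tau$ is constant for at most one $\lambda$. We can thus choose $\lambda\neq0$ so that $\tau$ is non-monotone and has no plateau. Theorem~\ref{thm.main} then gives a $\tau$-activated NN of width one with error at most $\varepsilon/2$.

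Let $h_0$ be the input of its first neuron. Suppose inductively that the input of its $k$th neuron is $a_kh_{k-1}+b_k$. If $a_k=0$, then the NN is constant and there is nothing to prove. Otherwise, define $h_k$ by~\eqref{eq.res} with $c_k=-1/(\lambda a_k)$. The output of the neuron is
\[
\tau(a_kh_{k-1}+b_k)=-\lambda(a_kh_k+b_k),
\]
which is affine in $h_k$. This completes the induction and proves the first statement.

For the second, let $\sigma'(t_0)\neq0$. Following Lemma~4.1 of~\cite{kidger}, we replace the first term on the right of~\eqref{eq.res} by the neuron
\[
\frac{\sigma(t_0+\eta h_{k-1})-\sigma(t_0)}{\eta\,\sigma'(t_0)}.
\]
As $\eta\to0$, this tends to $h_{k-1}$ uniformly on bounded sets. The resulting NNs of width two therefore converge to the residual NN at each of the $N$ values of $T$.
\end{proof}

The second statement covers every activation function in the main theorem of~\cite{yu}. For those with finitely many plateaus, the minimum width is therefore two if $\sigma$ is monotone or terraced, and one otherwise.

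\section{Conclusion}

A chain of single neurons with truncated inputs approximates every continuous operator, provided that its continuous activation function is non-monotone on a plateau-free interval (see Theorem~\ref{thm.main}). For such functions, the widths five and six of~\cite{yu} fall to the smallest possible value, and the differentiability hypothesis can be dropped. The description of the activation functions that are universal at width one is complete when there are finitely many plateaus. With skip connections, it is complete for all continuous functions (see Corollary~\ref{cor.res}).

Without skip connections, we have not classified the non-monotone functions that have infinitely many plateaus and are monotone on each plateau-free interval. Our proofs also give no bound on the weights, and they bound the depth only when there is a turning point.

\end{document}
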